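\documentclass[10pt,a4paper]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Bregman-Kaczmarz Matches Tikhonov Regularization: An Oracle Inequality for Linear Inverse Problems with Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

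\begin{abstract}
We study the block Bregman-Kaczmarz method when every step receives a new, independently perturbed measurement. Existing guarantees for this model need an error bound and scale with the total noise variance, so they show no statistical benefit from the regularizer $f$. We prove that, with a suitable decaying stepsize, the error of the unmodified method is bounded by the risk of Tikhonov regularization with penalty $f$ on averaged data. The comparison holds instance by instance, for every strongly convex $f$, every matrix and every noise law with finite variance, once the number of steps exceeds an explicit threshold. It loses only absolute constants for the Bregman distance of the last iterate and for the residual of the mean iterate. For the residual of the last iterate it loses logarithmic factors, and some such loss is unavoidable. The same analysis shows that $K$ steps of the sparse Kaczmarz method attain the Lasso rate $\sigma^2s\log(n)/K$. With Gaussian rows, a single pass attains the rate $\sigma^2d/K$ for every $f$, where $d$ is the mean squared distance of a Gaussian vector to a multiple of $\partial f(\hat x)$. Both results apply with fewer measurements than unknowns.
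\end{abstract}

\noindent\textbf{Keywords:} Randomized Bregman-Kaczmarz method, Tikhonov regularization, oracle inequality, sparse recovery

\medskip\noindent\textbf{AMS Classification:} 65F10, 65F22, 62L20, 62J07

\section{Introduction}
The basic task in a linear inverse problem is to recover a vector $\hat x$ from noisy observations of $b=\A\hat x$. Prior knowledge, such as sparsity or low rank, is expressed by a strongly convex function $f$, and the target is
\begin{equation}\label{eq:PB}
\hat x=\argmin_{x\in\RR^n}f(x)\quad\text{subject to}\quad \A x=b.
\end{equation}
Tikhonov regularization collects the data and then solves a least squares problem with penalty $f$. Its error depends only on the part of the noise that the penalty fails to suppress. The Bregman-Kaczmarz method~\cite{LSW14,LWSM14} instead handles one block of equations at a time and then forgets the measurement. Tondji, Tondji and Lorenz~\cite{TTL} showed that it converges to $\hat x$ if each measurement carries fresh noise and the stepsize decays appropriately. Their bound, however, charges the method for all of the noise.

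The main result of this article is that the method suppresses noise as well as Tikhonov regularization does, whatever $f$ is. The regularization parameter corresponds to the inverse of the sum of the stepsizes.

\subsection{Problem statement}\label{sec:problem}
We work in the model of \emph{independent noise} from~\cite{TTL}.
\begin{enumerate}
\item The function $f:\RR^n\to\RR$ is $1$-strongly convex and the system $\A x=b$, with $\A\in\RR^{m\times n}$, is consistent.
\item The rows of $\A$ form $M$ nonzero blocks $\A_{(i)}=\I_{(i)}^\top\A$, where $\I_{(i)}$ consists of the corresponding columns of the identity. We put
\[
L=\norm{\A}_2^2,\qquad \norm{\A}_\square^2=\sum_{i=1}^M\norm{\A_{(i)}}_2^2,\qquad p_i=\norm{\A_{(i)}}_2^2/\norm{\A}_\square^2 .
\]
\item In step $k$ we draw $i_k=i$ with probability $p_i$ and observe $\tilde b_k=b_{(i)}+\varepsilon_k$. The pairs $(i_k,\varepsilon_k)$ are independent and identically distributed. Given $i_k=i$, the noise has mean zero and $\E\norm{\varepsilon_k}^2=\sigma_i^2$. We put $\sigma^2=\sum_i\sigma_i^2$.
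\end{enumerate}
Our benchmark is Tikhonov regularization. For data $b+z$ and $\alpha>0$ it returns
\[
x_\alpha=\argmin_x\ \tfrac12\norm{\A x-b-z}^2+\alpha f(x),\qquad x_\alpha^*=\tfrac1\alpha\A^\top(b+z-\A x_\alpha)\in\partial f(x_\alpha).
\]
We measure its error by the residual together with the Bregman distance (see Section~\ref{sec:basic}),
\begin{equation}\label{eq:Phi}
\Phi_\alpha(z)=\norm{\A x_\alpha-b}^2+2\alpha D_f^{x_\alpha^*}(x_\alpha,\hat x).
\end{equation}
The \emph{Tikhonov risk} with $N$ measurements is
\begin{equation}\label{eq:risk}
\cR(\alpha,N)=\E\,\Phi_\alpha\Big(\frac1N\sum_{k<N}\zeta_k\Big),\qquad \zeta_k=p_{i_k}^{-1}\I_{(i_k)}\varepsilon_k .
\end{equation}
Here the noise in block $i$ is the sum of the errors observed in that block, divided by their expected number $Np_i$. It has the same covariance as the error in an average of $Np_i$ measurements, and for $M=1$ it is exactly that error.

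\subsection{The Bregman-Kaczmarz method}\label{sec:method}
We use the iteration of~\cite{TTL} and change only the stepsizes. Fix $\alpha>0$ and an integer $N\ge2$, and let $J=\lceil\log_2N\rceil$. The steps are divided into consecutive \emph{phases} $I_0,\dots,I_{J-1}$ whose lengths satisfy
\begin{equation}\label{eq:lengths}
N=N_0\ge N_1\ge\dots\ge N_{J-1},\qquad N_j\ge(3/4)^jN .
\end{equation}
The stepsize is constant in each phase, and its sum over a phase is halved from one phase to the next:
\begin{equation}\label{eq:steps}
\eta_k=\norm{\A}_\square^2\,h_k,\qquad h_k=\frac{u_j}{N_j}\quad(k\in I_j),\qquad u_j=\frac{2^{-j}}{6\alpha}.
\end{equation}
We write $K=\sum_jN_j$ for the number of steps and put $\Lambda=\sum_jN/N_j$. Two choices are of interest. The \emph{short schedule} $N_j=\lceil(3/4)^jN\rceil$ has $K\le5N$. The \emph{equal schedule} $N_j=N$ has $K=JN$ and $\Lambda=J$.

\begin{algorithm}[ht]
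\caption{Bregman-Kaczmarz method with halving phases}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha>0$, phase lengths~\eqref{eq:lengths} and stepsizes~\eqref{eq:steps}
\STATE set $x_0^*=0$ and $x_0=\nabla f^*(0)$
\FOR{$k=0,\dots,K-1$}
\STATE draw $i=i_k$ with probability $p_i$ and measure $\tilde b_k=b_{(i)}+\varepsilon_k$
\STATE $x_{k+1}^*=x_k^*-\eta_k\,\A_{(i)}^\top(\A_{(i)}x_k-\tilde b_k)/\norm{\A_{(i)}}_2^2$
\STATE $x_{k+1}=\nabla f^*(x_{k+1}^*)$
\ENDFOR
\RETURN the last iterate $x_K$ or the mean iterate $\bar x=\sum_{k<K}\eta_kx_k/\sum_{k<K}\eta_k$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}
\paragraph{Kaczmarz methods with independent noise.}
The randomized Kaczmarz method~\cite{SV09} and its sparse version~\cite{SL19} converge linearly for exact data. Marshall and Mickelin~\cite{MM23} derived a decaying stepsize for one pass over equations with independent errors. It was carried over to the Bregman setting in~\cite{TTL}. Under an error bound $\theta D_f^{x^*}(x,\hat x)\le\norm{\A x-b}^2$, and with a stepsize that depends on $\theta$, the bound obtained there for $\E\norm{x_k-\hat x}^2$ behaves like
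\begin{equation}\label{eq:old}
4\sigma^2\norm{\A}_\square^2/(\theta^2k).
\end{equation}
Mini-batches and noise-dependent weights were added in~\cite{TMT}, with a bound of the same form. For single rows and $\A^\top\A=\I$ we have $\norm{\A}_\square^2=n$ and $\theta\le2$. Then~\eqref{eq:old} is at least $n\sigma^2/k$, the error of plain least squares, however sparse $\hat x$ is. On the other hand, in the tomography experiments of~\cite{TTL} the method clearly beats the sparse Kaczmarz method run on averaged data. This suggests comparing it with a regularized reconstruction from averaged data.

\paragraph{Iterative and variational regularization.}
For quadratic $f$, spectral calculus gives instance-wise comparisons of gradient flow and of stochastic gradient descent with ridge regression~\cite{AKT19,Zou21}. For general $f$ and one fixed noisy right-hand side, error bounds for early stopping are known under source or design conditions, see e.g.~\cite{ORXYY16,MMRV}. The closest stochastic result is due to Flammarion and Bach~\cite{FB17}. They prove an $\mathcal O(1/k)$ rate for the mean iterate of dual averaging for least squares in a general geometry, with a variance term proportional to the ambient dimension. We work in the same dual norm as they do. We are not aware of an earlier instance-wise comparison of a stochastic iteration with Tikhonov regularization for non-quadratic $f$.

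\paragraph{Last iterates and small gradients.}
The residual $\A x_k-b$ is the gradient of the dual objective. Recursive regularization makes gradients small at a nearly optimal rate in terms of the total variance~\cite{AZ18,Foster19}. Stepsizes that decrease in phases are used for last-iterate function values in~\cite{GKKN19,JNN19}. We compare each phase with a restarted noise-free run, a device also used in~\cite{TCS26}. Lemma~\ref{lem:gd} is a discrete form of Brezis' regularizing estimate for gradient flows~\cite{Brezis}.

\paragraph{Sparse recovery in one pass.}
Lasso-type rates are attained by multistage methods with restarts and a geometry designed for the structure at hand~\cite{ANW12,JKT}, and by soft-thresholded dual averaging under conditions of irrepresentability type~\cite{SWL14}. For general convex penalties, the Gaussian distance to the subdifferential is known to govern estimators that solve a convex program with all the data~\cite{CRPW12,ALMT14,OH16}.

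\subsection{Contribution}
\begin{itemize}
\item We bound the error of Algorithm~\ref{alg} by the Tikhonov risk $\cR(\alpha,N)$ (Theorem~\ref{thm:main}). No error bound, source condition or structure of $f$ is assumed, and the constants are absolute.
\item For a single block we prove a converse inequality, and we show that a logarithmic loss in the last residual cannot be avoided (Proposition~\ref{prop:converse}).
\item We show that the sparse Kaczmarz method attains the Lasso rate under a compatibility condition and finite noise variance (Theorem~\ref{thm:sparse}). This replaces the factor $n$ above by $s\log n$.
\item For Gaussian rows and arbitrary $f$, we show that the dimension is replaced by the Gaussian distance to the subdifferential (Theorem~\ref{thm:gauss}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:basic} introduces the dual function and collects properties of the Tikhonov error. Section~\ref{sec:conv} proves the oracle inequality and its converse. Section~\ref{sec:hyper} chooses $\alpha$ for structured solutions, and Section~\ref{sec:concl} concludes.

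\section{Notation and basic notions}\label{sec:basic}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{z}_{\mathbf H}^2=\scp{z}{\mathbf Hz}$, and $|X|=(\E\norm{X}^2)^{1/2}$ for a random vector $X$. The letter $C$ denotes absolute constants that may change from line to line.

The conjugate $f^*$ has a $1$-Lipschitz gradient, and $x=\nabla f^*(x^*)$ is equivalent to $x^*\in\partial f(x)$. In this case the \emph{Bregman distance} is
\[
D_f^{x^*}(x,\hat x)=f(\hat x)-f(x)-\scp{x^*}{\hat x-x}\ge\tfrac12\norm{x-\hat x}^2 .
\]
We define the excess penalty and the dual function by
\[
F(x)=f(x)-f(\hat x),\qquad g(y)=f^*(\A^\top y)-\scp by+f(\hat x).
\]
The Fenchel-Young inequality reads
\begin{equation}\label{eq:FY}
\scp{\A x-b}{y}\le F(x)+g(y),
\end{equation}
with equality if $x=\nabla f^*(\A^\top y)$. For this $x$ we have
\[
g(y)=D_f^{\A^\top y}(x,\hat x)\ge0,\qquad \nabla g(y)=\A x-b .
\]
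The function $g$ is convex and nonnegative with $L$-Lipschitz gradient. Hence (cf.~\cite[Theorem 2.1.5]{Nesterov})
\begin{gather}
g(y')\ge g(y)+\scp{\nabla g(y)}{y'-y}+\tfrac1{2L}\norm{\nabla g(y')-\nabla g(y)}^2,\label{eq:smooth}\\
\norm{\nabla g(y')-\nabla g(y)}^2\le L\scp{\nabla g(y')-\nabla g(y)}{y'-y},\qquad \norm{\nabla g(y)}^2\le2Lg(y).\label{eq:coco}
\end{gather}

\begin{lemma}\label{lem:Phi}
Let $\Phi=\Phi_\alpha$ and $\mathbf H=\A(\A^\top\A+\alpha\I)^{-1}\A^\top$. Then $\Phi$ is convex, and for all $z,z'\in\RR^m$ and $x\in\RR^n$,
\begin{align}
\Phi(z)&=\min_y\big\{\norm{z-\alpha y}^2+2\alpha g(y)\big\}\label{eq:min}\\
&=\max_{x'}\big\{2\scp{z}{\A x'-b}-\norm{\A x'-b}^2-2\alpha F(x')\big\},\label{eq:max}\\
\scp{\A x-b}{z}&\le\alpha F(x)+\norm{\A x-b}\sqrt{\Phi(z)}+\tfrac12\Phi(z),\label{eq:pair}\\
\sqrt{\Phi(z+z')}&\le\sqrt{\Phi(z)}+\norm{z'}_{\mathbf H}\le\sqrt{\Phi(z)}+\norm{z'}.\label{eq:lip}
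\end{align}
\end{lemma}
\begin{proof}
The minimizer $q$ in~\eqref{eq:min} satisfies $z-\alpha q=\nabla g(q)$. Thus $\nabla f^*(\A^\top q)$ fulfills the optimality condition for $x_\alpha$, and $\A^\top q=x_\alpha^*$. This proves~\eqref{eq:min}.

Let $\psi_z$ be the function maximized in~\eqref{eq:max}. Its maximizer is $x_\alpha$. With $r=\A x_\alpha-b=z-\alpha q$, equality in~\eqref{eq:FY} gives $F(x_\alpha)=\scp rq-g(q)$, so $\psi_z(x_\alpha)=\norm r^2+2\alpha g(q)$. This proves~\eqref{eq:max} and convexity.

For~\eqref{eq:pair}, write $z=\alpha q+r$ and use~\eqref{eq:FY}, $\alpha g(q)\le\Phi(z)/2$ and $\norm r^2\le\Phi(z)$.

Finally let $\mathbf Q=\A^\top\A+\alpha\I$. Since $\psi_z+\norm{\cdot}_{\mathbf Q}^2$ is concave, we have $\psi_z(x)\le\Phi(z)-t^2$ with $t=\norm{x-x_\alpha}_{\mathbf Q}$. From $\psi_z(\hat x)=0$ we get $\norm{\hat x-x_\alpha}_{\mathbf Q}^2\le\Phi(z)$. Therefore
\[
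\psi_{z+z'}(x)=\psi_z(x)+2\scp{\A^\top z'}{x-\hat x}\le\Phi(z)-t^2+2\norm{z'}_{\mathbf H}\big(t+\sqrt{\Phi(z)}\big).
\]
Maximizing over $t$ and using $\mathbf H\preceq\I$ gives~\eqref{eq:lip}.
\end{proof}

The expectation of~\eqref{eq:max} is a penalized offset complexity in the sense of~\cite{LRS15}. Rate proofs for Tikhonov regularization that compare the objective values at $x_\alpha$ and $\hat x$ estimate expressions of this form.

\section{Convergence analysis}\label{sec:conv}
We first study the recursion
\begin{equation}\label{eq:sgd}
y_0=0,\qquad y_{k+1}=y_k-h_k(r_k-\xi_k),\qquad x_k=\nabla f^*(\A^\top y_k),\quad r_k=\nabla g(y_k)=\A x_k-b,
\end{equation}
with the stepsizes~\eqref{eq:steps} and \emph{arbitrary} square integrable martingale differences $\xi_k$. That is, $\xi_k$ is $\cF_{k+1}$-measurable and $\E[\xi_k\mid\cF_k]=0$ for some filtration $(\cF_k)$. Algorithm~\ref{alg} has this form, with $x_k^*=\A^\top y_k$ and
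\begin{equation}\label{eq:xi}
\xi_k=\zeta_k+\chi_k,\qquad \chi_k=r_k-p_{i_k}^{-1}\I_{(i_k)}\I_{(i_k)}^\top r_k .
\end{equation}
Up to and including Proposition~\ref{prop:abstract} we only assume $N\ge L/\alpha$. Then $Lh_k\le1/6$ for all $k$, and $Lu_{J-1}\le1$. All $y_k$ and $r_k$ are square integrable. The function $F$ is convex and bounded below, and $F(x_k)\le\scp{r_k}{y_k}$. So $F$ is integrable at every weighted mean of iterates.

Let $\bar r_j$ and $\bar\xi_j$ be the means of $r_k$ and $\xi_k$ over $I_j$, and put
\[
\kappa_j=\frac N{N_j},\qquad z_j=\frac1N\sum_{k\in I_j}\xi_k=\frac{\bar\xi_j}{\kappa_j},\qquad W^2=\max_{j<J}\E\,\Phi(z_j).
\]
We have $W<\infty$ by~\eqref{eq:lip}, and $\Phi(0)\le W^2$ by Jensen's inequality. Our aim is to bound the error by $W$ alone, without ever estimating $\E\norm{\xi_k}^2$. The iterate after $j$ phases is
\[
Y_j=Z_j-\Gamma_j,\qquad Z_j=\sum_{i<j}u_i\bar\xi_i,\qquad\Gamma_j=\sum_{i<j}u_i\bar r_i\qquad(0\le j\le J).
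\]
Since $\sum_i\alpha u_i\kappa_i\le\frac16\sum_i(2/3)^i\le\frac12$, both $\alpha Z_j$ and $2\alpha Z_j$ are convex combinations of $0,z_0,\dots,z_{J-1}$. By convexity of $\Phi$, \eqref{eq:pair} and the Cauchy-Schwarz inequality, a random point $x$ with residual $\rho=\A x-b$ satisfies
\begin{equation}\label{eq:W}
\E\scp\rho z\le\alpha\E F(x)+W|\rho|+\tfrac12W^2\qquad\text{for } z\in\{z_j,\ \alpha Z_j,\ 2\alpha Z_j\}.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $I$ be a set of consecutive steps beginning with step $a$. Put $u=\sum_{k\in I}h_k$, $x=u^{-1}\sum_{k\in I}h_kx_k$ and $\rho=\A x-b$. Then
\[
\E F(x)+\frac u2|\rho|^2\le\E\Big\langle\rho,\ y_a+\sum_{k\in I}h_k\xi_k\Big\rangle .
\]
\end{lemma}
\begin{proof}
By equality in~\eqref{eq:FY} and by~\eqref{eq:coco},
\[
F(x_k)=\scp{r_k}{y_k}-g(y_k)\le\Big\langle r_k,\ y_a+\sum_{a\le i<k}h_i\xi_i\Big\rangle-\sum_{a\le i<k}h_i\scp{r_k}{r_i}-\frac{h_k}2\norm{r_k}^2 .
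\]
We multiply by $h_k$ and sum over $k\in I$. The last two terms add up to $-\frac12\norm{u\rho}^2$. In expectation, the sum in the first term may be extended to all $i\in I$, because $\E\scp{r_k}{\xi_i}=0$ for $i\ge k$. Convexity of $F$ finishes the proof.
\end{proof}

We call a random point $x$, and also its residual $\rho=\A x-b$, \emph{admissible} if $F(x)$ and $\norm\rho^2$ are integrable and
\[
\E F(x)\le\E\scp{\rho}{Z_i-\Gamma_l}\quad\text{for some }0\le i,l\le J .
\]
The next lemma is the key step. It shows that admissible residuals correlate only weakly with the noise of any phase, even though they depend on it.

\begin{lemma}\label{lem:cone}
We have $\alpha|\Gamma_j|\le\frac52W$ for $0\le j\le J$. If $x$ is admissible with residual $\rho$, then for all $j<J$,
\begin{equation}\label{eq:cone}
\alpha\E F(x)\le6W|\rho|+\tfrac12W^2,\qquad \E\scp{\rho}{\bar\xi_j}\le\delta_j(|\rho|+W),\quad\text{where }\delta_j=7\kappa_jW .
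\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:energy} to the first $j\ge1$ phases, so that $u\rho=\Gamma_j$ and $\alpha u\le1/3$. Multiply by $\alpha$ and use~\eqref{eq:W} with $z=\alpha Z_j$. The terms $\alpha\E F(x)$ cancel, which leaves $\alpha u|\rho|^2\le2W|\rho|+W^2$. Hence $t=\alpha|\Gamma_j|$ satisfies $t^2\le2Wt+W^2/3$, and so $t\le\frac52W$.

Now let $x$ be admissible. The first claim and~\eqref{eq:W} with $z=2\alpha Z_i$ give
\[
\alpha\E F(x)\le\tfrac12\big(\alpha\E F(x)+W|\rho|+\tfrac12W^2\big)+\tfrac52W|\rho|,
\]
which is the first inequality in~\eqref{eq:cone}. Inserting it into~\eqref{eq:W} yields $\E\scp\rho{z_j}\le7W|\rho|+W^2$. The second inequality follows from $\bar\xi_j=\kappa_jz_j$.
\end{proof}

To reach the last iterate we compare each phase with a run without noise.

\begin{lemma}\label{lem:gd}
Let $0<h\le1/(2L)$, $y'_{k+1}=y'_k-hr'_k$ and $r'_k=\nabla g(y'_k)$. For $T\ge1$ put $u=Th$, $w=y'_T$, $G=\nabla g(w)$ and $\rho=\frac1T\sum_{k<T}r'_k$. For any $q\in\RR^m$ let $B=g(q)+\scp{\rho}{y'_0-q}$. Then
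\begin{gather}
g(w)+\frac u2\big(\norm G^2+\norm\rho^2\big)\le B,\qquad \frac1T\sum_{k<T}\norm{r'_k}^2\le4LB,\label{eq:gd1}\\
\norm G^2+\norm{\rho-\nabla g(q)}^2\le\norm{\nabla g(q)}^2+\frac2u\scp{\rho-\nabla g(q)}{y'_0-q}.\label{eq:gd2}
\end{gather}
\end{lemma}
\begin{proof}
Convexity gives $2h(g(y'_k)-g(q))\le\norm{y'_k-q}^2-\norm{y'_{k+1}-q}^2+h^2\norm{r'_k}^2$. Summing and using $w=y'_0-u\rho$, we get
\begin{equation}\label{eq:gdsum}
\sum_{k<T}\big(2hg(y'_k)-h^2\norm{r'_k}^2\big)\le2uB-u^2\norm\rho^2 .
\end{equation}
By~\eqref{eq:coco} each summand is at least $h\norm{r'_k}^2/(2L)$. This gives the second part of~\eqref{eq:gd1}.

By~\eqref{eq:coco} the gradient step is nonexpansive, so $\norm{r'_k}$ is nonincreasing. From~\eqref{eq:smooth} and $1/L\ge h$ we obtain
\[
g(y'_k)-g(y'_{k+1})\ge\tfrac h2\big(\norm{r'_k}^2+\norm{r'_{k+1}}^2\big)\ge h\norm G^2\qquad(k<T).
\]
So the $k$-th summand in~\eqref{eq:gdsum} is at least
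\[
2hg(y'_{k+1})+h^2\norm{r'_{k+1}}^2\ge2hg(w)+(2(T-k)-1)h^2\norm G^2 .
\]
These lower bounds add up to $2ug(w)+u^2\norm G^2$, which proves the first part of~\eqref{eq:gd1}. Inserting $g(w)\ge g(q)+\scp{\nabla g(q)}{y'_0-q-u\rho}$ into it gives~\eqref{eq:gd2}.
\end{proof}

The \emph{shadow} of phase $j$ is the run of $N_j$ noise-free steps of size $u_j/N_j$ started at $Y_j$. We denote its iterates and gradients by $y'_k$ and $r'_k$ for $k\in I_j$, its mean gradient by $\rho_j$ and its end point by $w_j$. We put $G_j=\nabla g(w_j)$. All of these are known at the start of phase $j$. With $\Delta_j=\bar r_j-\rho_j$ we have
\begin{equation}\label{eq:gap}
Y_{j+1}-w_j=u_j(\bar\xi_j-\Delta_j),\qquad \E\scp{G_j}{\bar\xi_j}=0 .
\end{equation}
Lemma~\ref{lem:energy}, applied to the whole run, to phase $j$, and (with zero noise) to its shadow, shows that $\A\bar x-b$, $\bar r_j$ and $\rho_j$ are admissible. So is $r_K$, since $F(x_K)\le\scp{r_K}{Y_J}$.

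\begin{lemma}\label{lem:couple}
For every phase $j$,
\[
|\Delta_j|^2+\frac1{Lu_jN_j}\sum_{k\in I_j}|r_k-r'_k|^2\le2\,\E\scp{\bar r_j}{\bar\xi_j}.
\]
\end{lemma}
\begin{proof}
Let $h=u_j/N_j$, $S_k=h\sum_{i\in I_j,\,i<k}\xi_i$ and $e_k=y_k-y'_k-S_k$. Then $e_{k+1}=e_k-h(r_k-r'_k)$, so $e_k$ starts at $0$ and ends at $-u_j\Delta_j$. Expanding the square and using~\eqref{eq:coco} and $h\le1/L$ gives
\[
\norm{e_{k+1}}^2\le\norm{e_k}^2-\frac hL\norm{r_k-r'_k}^2+2h\scp{r_k-r'_k}{S_k}.
\]
The martingale property gives $\E\scp{r'_k}{S_k}=0$ and $\E\scp{r_k}{S_k}=u_j\E\scp{r_k}{\bar\xi_j}$. Sum over $k\in I_j$ and divide by $u_j^2$.
\end{proof}

\begin{proposition}\label{prop:abstract}
If $N\ge L/\alpha$, the recursion~\eqref{eq:sgd} satisfies
\begin{align}
|\A\bar x-b|&\le15W, & \alpha\E F(\bar x)&\le CW^2,\label{eq:a}\\
|\A x_K-b|&\le C\Lambda W, & \alpha\E F(x_K)&\le C\Lambda W^2,\label{eq:b}\\
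\alpha\E g(y_K)&\le CW^2, & \max_{j<J}\frac1{N_j}\sum_{k\in I_j}|r_k|^2&\le C\frac L\alpha W^2.\label{eq:c}
\end{align}
\end{proposition}
\begin{proof}
We have $\A\bar x-b=\Gamma_J/\sum_ju_j$ and $\alpha\sum_ju_j\ge1/6$, so~\eqref{eq:a} follows from Lemma~\ref{lem:cone}. For the rest, put
\[
V_j=110\sum_{i\le j}\delta_i .
\]
Then $W\le\delta_j\le V_j/110$, $V_{J-1}=770\Lambda W$ and $V_j\le C(4/3)^jW$. Consequently
\begin{equation}\label{eq:summable}
\sum_{j<J}u_jV_j^2\le C\frac{W^2}\alpha\sum_{j\ge0}(8/9)^j\le C\frac{W^2}\alpha .
\end{equation}

\emph{Step 1: gradients of the shadows.} We show by induction that
\begin{equation}\label{eq:ind}
|G_j|\le V_j,\qquad|\rho_j|\le3V_j .
\end{equation}
Let $q$ be the minimizer in~\eqref{eq:min} for $z=0$, so that $\alpha\norm q\le W$ and $\alpha g(q)\le W^2/2$. By~\eqref{eq:gd1} with $u=u_0$,
\[
\norm{G_0}^2+\norm{\rho_0}^2\le6W^2+12W\norm{\rho_0}.
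\]
Hence $\norm{\rho_0}\le13W$ and $\norm{G_0}\le7W$, which proves~\eqref{eq:ind} for $j=0$.

Assume~\eqref{eq:ind} for some $j$ and write $V=V_j$ and $\delta=\delta_j$. Lemma~\ref{lem:couple} and~\eqref{eq:cone} give $|\Delta_j|^2\le2\delta(3V+|\Delta_j|+W)$. With $2\delta|\Delta_j|\le\frac12|\Delta_j|^2+2\delta^2$ we obtain
\begin{equation}\label{eq:Delta}
|\Delta_j|^2\le12\delta V+8\delta^2\le13\delta V\le V^2/4 .
\end{equation}
If $j+1<J$, we apply~\eqref{eq:gd2} to the shadow of phase $j+1$ with $q=w_j$. Let $t=|\rho_{j+1}-G_j|$. By~\eqref{eq:gap}, $u_j=2u_{j+1}$ and~\eqref{eq:cone},
\begin{align*}
|G_{j+1}|^2+t^2&\le|G_j|^2+4\,\E\scp{\rho_{j+1}}{\bar\xi_j}+4|\Delta_j|t\\
&\le V^2+4\delta(V+t+W)+4|\Delta_j|t\\
&\le V^2+4\delta V+20\delta^2+16|\Delta_j|^2+t^2/2 .
\end{align*}
With~\eqref{eq:Delta} and $\delta_j\le\delta_{j+1}$ this gives $|G_{j+1}|^2+t^2/2\le(V+110\delta)^2\le V_{j+1}^2$. In particular $|\rho_{j+1}|\le V+t\le3V_{j+1}$. Thus~\eqref{eq:ind} and~\eqref{eq:Delta} hold for all $j<J$.

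\emph{Step 2: function values of the shadows.} Let $B_j$ be the expectation of the quantity $B$ of Lemma~\ref{lem:gd} for the shadow of phase $j$, with $q$ chosen as in Step 1. Then $\E g(w_j)\le B_j$ and $B_0\le14W^2/\alpha$. By~\eqref{eq:gap}, \eqref{eq:cone}, \eqref{eq:ind} and~\eqref{eq:Delta},
\[
B_{j+1}=\E g(w_j)+u_j\E\scp{\rho_{j+1}}{\bar\xi_j-\Delta_j}\le B_j+2u_jV_{j+1}^2=B_j+4u_{j+1}V_{j+1}^2 .
\]
Now~\eqref{eq:summable} gives $B_j\le CW^2/\alpha$ for all $j$. Moreover $2\,\E\scp{\bar r_j}{\bar\xi_j}\le2\delta_j(\frac72V_j+W)\le V_j^2$. Therefore Lemma~\ref{lem:couple} and~\eqref{eq:gd1} yield
\[
\frac1{N_j}\sum_{k\in I_j}|r_k|^2\le2Lu_jV_j^2+8LB_j\le C\frac L\alpha W^2 .
\]

\emph{Step 3: the last iterate.} Let $j=J-1$ and $t=|r_K-G_j|$. By~\eqref{eq:coco}, \eqref{eq:gap}, \eqref{eq:cone} and $Lu_j\le1$,
\[
t^2\le Lu_j\,\E\scp{r_K-G_j}{\bar\xi_j-\Delta_j}\le\delta_j(V_j+t+W)+tV_j/2 .
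\]
This forces $t\le V_j$, so $|r_K|\le2V_j$. Together with~\eqref{eq:cone} we get~\eqref{eq:b}. Finally, by convexity,
\[
\E g(y_K)\le\E g(w_j)+u_j\E\scp{r_K}{\bar\xi_j-\Delta_j}\le B_j+2u_jV_j^2\le CW^2/\alpha .\qedhere
\]
\end{proof}

For Algorithm~\ref{alg}, the quantity $W$ still contains the sampling noise $\chi_k$. Its size is governed by the largest ridge leverage of a block relative to its probability,
\[
\mu=\max_i\frac{\norm{\I_{(i)}^\top\mathbf H\,\I_{(i)}}_2}{p_i}\le\min\Big\{\frac1{\min_ip_i},\ \frac{\norm{\A}_\square^2}\alpha\Big\}.
\]

\begin{theorem}[Oracle inequality]\label{thm:main}
There is an absolute constant $C_0$ with the following property. In the setting of Section~\ref{sec:problem}, let $\alpha>0$ and $N\ge C_0(1+\mu)L/\alpha$. Then Algorithm~\ref{alg} satisfies
\begin{align}
\E\norm{\A\bar x-b}^2+2\alpha\,\E D_f^{x_K^*}(x_K,\hat x)&\le C_0\,\cR(\alpha,N),\label{eq:main1}\\
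\E\norm{\A x_K-b}^2&\le C_0\,\Lambda^2\,\cR(\alpha,N).\label{eq:main2}
\end{align}
In particular, the short schedule achieves~\eqref{eq:main1} in at most $5N$ steps. The equal schedule achieves both bounds with $\Lambda=\lceil\log_2N\rceil$ in $\Lambda N$ steps.
\end{theorem}
\begin{proof}
The $\chi_k$ in~\eqref{eq:xi} are martingale differences, and
\[
\E\big[\norm{\chi_k}_{\mathbf H}^2\mid\cF_k\big]\le\sum_ip_i^{-1}\norm{\I_{(i)}\I_{(i)}^\top r_k}_{\mathbf H}^2\le\mu\norm{r_k}^2 .
\]
Adding $N-N_j$ independent copies of $\zeta_0$ and applying Jensen's inequality shows that $\E\Phi(\frac1N\sum_{k\in I_j}\zeta_k)\le\cR(\alpha,N)$. By~\eqref{eq:lip} and~\eqref{eq:c},
\[
W\le\sqrt{\cR(\alpha,N)}+\max_j\Big(\frac\mu{N^2}\sum_{k\in I_j}|r_k|^2\Big)^{1/2}\le\sqrt{\cR(\alpha,N)}+\Big(\frac{C\mu L}{\alpha N}\Big)^{1/2}W .
\]
If $C_0$ is large, the last term is at most $W/2$, and hence $W^2\le4\cR(\alpha,N)$. Since $g(y_K)=D_f^{x_K^*}(x_K,\hat x)$, Proposition~\ref{prop:abstract} gives the claims.
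\end{proof}

\begin{remark}
The condition on $N$ is the stepsize restriction $\eta_0\le\norm{\A}_\square^2/(6C_0(1+\mu)L)$. It involves neither $f$, nor $\hat x$, nor the noise. For single rows of equal norm and $\A^\top\A=\I$ we have $\mu\le n$, and it suffices that $\eta_0$ is below an absolute constant. For ill-conditioned matrices it is more restrictive.
\end{remark}

\begin{remark}
Since $f$ is finite, there is a $\hat y$ with $\A^\top\hat y\in\partial f(\hat x)$, that is, $g(\hat y)=0$. From~\eqref{eq:min} and~\eqref{eq:lip} we get the crude estimate $\sqrt{\cR(\alpha,N)}\le\alpha\norm{\hat y}+\sigma\sqrt{\mu/N}$. Hence the equal schedule with $\alpha$ proportional to $N^{-1/2}$ gives $\E\norm{\A x_K-b}^2=\mathcal O(\log^3(K)/K)$ for every $f$. Under an error bound the Bregman distance decays at the same rate, and the stepsizes need no knowledge of $\theta$, $\sigma$ or $\hat x$.
\end{remark}

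The Tikhonov risk is not an artifact of the proof, as the next result shows.

\begin{proposition}\label{prop:converse}
Let $M=1$, and run the method with any deterministic $h_0,\dots,h_{K-1}>0$ with sum $U$.
\begin{enumerate}
\item For every instance, $\ \E\norm{\A\bar x-b}^2+\frac2U\,\E D_f^{x_K^*}(x_K,\hat x)\ge\cR(1/U,K)$.
\item For every $U\ge1$ there is an instance with $L=1$ such that, whenever all $h_k\le1/2$,
\[
\E\norm{\A x_K-b}^2\ge C^{-1}\log(1+U)\,\sup_{\alpha>0}\cR(\alpha,K).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
1. Here $\xi_k=\varepsilon_k$. For $z=U^{-1}\sum_kh_k\varepsilon_k$ we have $z-y_K/U=\A\bar x-b$. By~\eqref{eq:min} the left-hand side is at least $\E\Phi_{1/U}(z)$. Cyclic shifts of the $\varepsilon_k$ preserve the law of $z$, and the mean of the shifted vectors is $\frac1K\sum_k\varepsilon_k$. Convexity of $\Phi_{1/U}$ gives the claim.

2. Take $f=\frac12\norm\cdot^2$, $b=0$, standard Gaussian noise and a diagonal $\A$ whose square has the entries $1,\frac12,\dots,2^{-\ell}$, where $\ell=\lceil\log_2(1+U)\rceil$. Choosing $y=0$ in~\eqref{eq:min} gives $\cR(\alpha,K)\le(\ell+1)/K$. Let $t_k=1+\sum_{i>k}h_i$. Some eigenvalue $\omega_k$ of $\A^2$ lies in $[1/(2t_k),1/t_k]$. Since $1-v\ge4^{-v}$ on $[0,\frac12]$, we have $\prod_{i>k}(1-h_i\omega_k)\ge1/4$. We keep only this coordinate of $\varepsilon_k$ in the variance of $r_K$ and get
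\[
\E\norm{r_K}^2\ge\sum_k\frac{h_k^2}{64\,t_k^2}\ge\frac1{64K}\Big(\sum_k\log\frac{t_k+h_k}{t_k}\Big)^2=\frac{\log^2(1+U)}{64K}.\qedhere
\]
\end{proof}

For the short schedule we have $3\alpha\le1/U\le6\alpha$ and $N\le K\le5N$. So for $M=1$ the left-hand side of~\eqref{eq:main1} lies, up to constants, between two Tikhonov risks whose parameters differ by constant factors.

\section{Choice of the hyperparameter for structured solutions}\label{sec:hyper}
The proof of Theorem~\ref{thm:main} does not use that $f$ also suppresses the sampling noise. Exploiting this permits stepsizes far above $2$ and fewer measurements than unknowns. In both results below we apply Proposition~\ref{prop:abstract} to a modified recursion that agrees with the algorithm outside an event of small probability. We fix $\beta\in(0,1)$ and write $C_\beta$ for sufficiently large constants that depend only on $\beta$.

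\subsection{The sparse Kaczmarz method}
Let $f(x)=\lambda\norm x_1+\frac12\norm x^2$, let $n\ge3$, and let the blocks be single rows $a_i^\top$. Scaling $\A$, $b$ and the noise by a common factor does not change the iteration with given $\eta_k$, so we may assume $\norm{a_i}_\infty^2\le p_i$ for all $i$. For rows of equal norm this means that the entries of $\A$ are bounded by $m^{-1/2}$. Let $\hat x$ have support $S$ of size $s\ge1$. We assume the usual \emph{compatibility condition} of the Lasso~\cite{vdGB09} with a constant $\phi>0$:
\begin{equation}\label{eq:compat}
\phi\norm{v_S}_1\le\sqrt s\,\norm{\A v}\qquad\text{whenever }\norm{v_{S^c}}_1\le5\norm{v_S}_1 .
\end{equation}

\begin{theorem}\label{thm:sparse}
Assume~\eqref{eq:compat}, $\lambda\ge\norm{\hat x}_\infty$ and
\begin{equation}\label{eq:alphasparse}
\alpha\ge C_\beta\max\Big\{\frac{\sigma\sqrt{K\log n}}{\lambda N},\ \frac{LsK\log n}{\phi^2N^2}\Big\}.
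\end{equation}
Then with probability at least $1-\beta$,
\[
\norm{\A\bar x-b}\le C_\beta\frac{\alpha\lambda\sqrt s}\phi,\qquad\norm{\bar x-\hat x}_1\le C_\beta\frac{\alpha\lambda s}{\phi^2},
\]
and the same bounds, multiplied by $\Lambda$, hold for $x_K$.
\end{theorem}
\begin{proof}
The columns of $\A$ have norm at most $1$, so $\phi^2\le s$, and~\eqref{eq:alphasparse} implies $N\ge L/\alpha$.

\emph{The Tikhonov error.} Let $W_0=5\alpha\lambda\sqrt s/(2\phi)$. Since $\lambda\ge\norm{\hat x}_\infty$, we have $F(\hat x+v)\ge\lambda\norm{v_{S^c}}_1-2\lambda\norm{v_S}_1$. By~\eqref{eq:compat}, all $v\in\RR^n$ satisfy
\begin{equation}\label{eq:l1}
\alpha\lambda\norm v_1-2\alpha F(\hat x+v)\le\alpha\lambda\big(5\norm{v_S}_1-\norm{v_{S^c}}_1\big)\le2W_0\norm{\A v}.
\end{equation}
Put $\norm z_\#=\norm{\A^\top z}_\infty$. By~\eqref{eq:max} and~\eqref{eq:l1}, $\Phi(z)\le W_0^2$ whenever $\norm z_\#\le\alpha\lambda/2$.

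\emph{The modified recursion.} We truncate the noise in the spirit of Gundy's decomposition~\cite{Gundy}. Let $\vartheta=N\alpha\lambda/4$. At the current modified iterate, let $\xi_k^\circ$ be the noise~\eqref{eq:xi}. The vector $\A^\top\xi_k^\circ$ is the centered version of $p_{i}^{-1}(\varepsilon_k-(r_k)_{i})a_{i}$ with $i=i_k$. Hence
\[
\nu_k:=\E\big[\norm{\xi_k^\circ}_\#^2\mid\cF_k\big]\le4(\sigma^2+\norm{r_k}^2).
\]
Take an independent variable $U_k$ that is uniform on $[0,1]$, include it in $\cF_{k+1}$, and let
\[
\mathcal B_k=\{\norm{\xi_k^\circ}_\#>\vartheta\}\cup\{U_k\le\nu_k/\vartheta^2\},\qquad\pi_k=\mathbb P(\mathcal B_k\mid\cF_k).
\]
Then $\min\{1,\nu_k/\vartheta^2\}\le\pi_k\le2\nu_k/\vartheta^2$. On $\mathcal B_k$ we replace $\xi_k^\circ$ by $\E[\xi_k^\circ1_{\mathcal B_k}\mid\cF_k]/\pi_k$. This vector is zero if $\nu_k\ge\vartheta^2$. Otherwise its seminorm is at most $\sqrt{\nu_k/\pi_k}\le\vartheta$. In addition, once the sum of the noise in the current phase has seminorm above $\vartheta$, we set the noise to zero for the rest of that phase.

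The resulting $\xi_k$ are square integrable martingale differences, and $\E[\norm{\xi_k}_\#^2\mid\cF_k]\le\nu_k$ by Jensen's inequality. By construction $\norm{z_j}_\#\le2\vartheta/N=\alpha\lambda/2$, so $W\le W_0$. Now~\eqref{eq:a}, \eqref{eq:b} and~\eqref{eq:l1} give the asserted bounds in expectation for the modified recursion, with an absolute constant. By Markov's inequality they hold with probability at least $1-\beta/2$.

\emph{The probability of a modification.} Martingale differences $X_k$ in $\RR^n$ satisfy Nemirovski's inequality
\[
\E\Big\lVert\sum_kX_k\Big\rVert_\infty^2\le2e\log(n)\sum_k\E\norm{X_k}_\infty^2 .
\]
It follows by summation from the $(p-1)$-smoothness of $\frac12\norm\cdot_p^2$ with $p=2\log n$, cf.~\cite{DGVW10}. The two recursions agree unless some $\mathcal B_k$ occurs or the noise sum of some phase has seminorm above $\vartheta$. By Chebyshev's inequality and~\eqref{eq:c}, this has probability at most
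\[
\frac{2+2e\log n}{\vartheta^2}\sum_{k<K}\E\nu_k\le\frac{CK\log n}{(N\alpha\lambda)^2}\Big(\sigma^2+\frac L\alpha W_0^2\Big)\le\frac{CK\log n}{N^2}\Big(\frac{\sigma^2}{\alpha^2\lambda^2}+\frac{Ls}{\alpha\phi^2}\Big),
\]
which is at most $\beta/2$ by~\eqref{eq:alphasparse}.
\end{proof}

With the short schedule and equality in~\eqref{eq:alphasparse} we obtain
\[
\norm{\A\bar x-b}^2\le C_\beta\bigg(\frac{\sigma^2s\log n}{\phi^2K}+\frac{\lambda^2s}{\phi^2}\Big(\frac{Ls\log n}{\phi^2K}\Big)^2\bigg).
\]
The first term is the rate of the Lasso with $K$ observations. It is minimax optimal for Gaussian noise, well-conditioned designs and $s\le n^{1-c}$~\cite{RWY11}. For a normalized Hadamard matrix, for instance, we can take $L=\phi=1$ and the left-hand side equals $\norm{\bar x-\hat x}^2$. The bound is then informative as soon as $K$ is large compared with $s\log n$, whereas~\eqref{eq:old} is at least $n\sigma^2/K$.

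\subsection{Gaussian rows and arbitrary regularizers}
In online compressed sensing~\cite{LWSM14} each step brings a new row. Let the $a_k$ be independent standard Gaussian vectors in $\RR^n$. Let $\tilde b_k=\scp{a_k}{\hat x}+\varepsilon_k$, where the $\varepsilon_k$ are independent of each other and of the rows, with mean zero and variance $\sigma^2$. We consider
\[
x_0^*=0,\qquad x_{k+1}^*=x_k^*-h_k(\scp{a_k}{x_k}-\tilde b_k)a_k,\qquad x_k=\nabla f^*(x_k^*),
\]
with $h_k$ from~\eqref{eq:steps} and $\bar x=\sum_kh_kx_k/\sum_kh_k$. This is the Bregman-Kaczmarz step with relaxation parameter $h_k\norm{a_k}^2$.

\begin{theorem}\label{thm:gauss}
Let $f$ be any $1$-strongly convex function, let $\tau>0$, and put $d=1+\E\dist(a_0,\tau\partial f(\hat x))^2$. If
\begin{equation}\label{eq:alphagauss}
\alpha\ge C_\beta\max\big\{\tau\sigma\sqrt K/N,\ dK/N^2\big\},
\end{equation}
then with probability at least $1-\beta$,
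\[
\norm{\bar x-\hat x}\le C_\beta\,\alpha\sqrt d/\tau,\qquad\norm{x_K-\hat x}\le C_\beta\,\Lambda\,\alpha\sqrt d/\tau .
\]
\end{theorem}
\begin{proof}
The iteration is~\eqref{eq:sgd} with $\A=\I$, $b=\hat x$, $L=1$ and $\xi_k=r_k+c_ka_k$, where $c_k=\varepsilon_k-\scp{a_k}{r_k}$. Condition~\eqref{eq:alphagauss} gives $\alpha N\ge C_\beta$, so Proposition~\ref{prop:abstract} is available.

Let $e_k=r_k/\norm{r_k}$, or a fixed unit vector if $r_k=0$. Put $\gamma_k=\scp{a_k}{e_k}$ and let $\gamma'_k$ be an independent standard normal variable, which we include in $\cF_{k+1}$. Then $\tilde a_k=a_k+(\gamma'_k-\gamma_k)e_k$ is standard Gaussian and independent of $(\cF_k,c_k)$. We have
\[
\xi_k=c_k\tilde a_k+\chi_k,\qquad\chi_k=\big(\norm{r_k}(1-\gamma_k^2)+\gamma_k\varepsilon_k-c_k\gamma'_k\big)e_k .
\]
Given $\cF_k$, the vector $\chi_k$ has mean zero and second moment $3\norm{r_k}^2+2\sigma^2$.

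Let $\vartheta=N\alpha/\tau$. We modify the recursion by using the noise $c'_k\tilde a_k+\chi_k$, where $c'_k=c_k$ if $\sum_{i\le k}c_i^2\le\vartheta^2$ and $c'_k=0$ otherwise. From now on all quantities refer to the modified recursion, whose noise terms are again martingale differences.

Fix $j$ and put $X=\sum_{k\in I_j}c'_k\tilde a_k$ and $Q=\sum_{k\in I_j}(c'_k)^2\le\vartheta^2$. Successive conditioning gives $\E\exp(\mathrm i\scp vX+\frac12\norm v^2Q)=1$ for all $v\in\RR^n$. Hence, for an independent standard Gaussian vector $a$, the vector $X+(\vartheta^2-Q)^{1/2}a$ has the law of $\vartheta a$. The function $g$ vanishes on $\partial f(\hat x)$. So Jensen's inequality and~\eqref{eq:min} give
\[
\E\Phi(X/N)\le\E\Phi(\alpha a/\tau)\le\E\dist\big(\alpha a/\tau,\ \alpha\partial f(\hat x)\big)^2\le\alpha^2d/\tau^2 .
\]
By~\eqref{eq:lip} and~\eqref{eq:c},
\[
W\le\frac{\alpha\sqrt d}\tau+\Big(\frac{2\sigma^2}N+\frac{CW^2}{\alpha N}\Big)^{1/2},
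\]
and~\eqref{eq:alphagauss} implies $W\le C\alpha\sqrt d/\tau$. By~\eqref{eq:a}, \eqref{eq:b} and Markov's inequality, the modified recursion satisfies the claims with probability at least $1-\beta/2$. It agrees with the original one unless $\sum_{k<K}c_k^2>\vartheta^2$. By~\eqref{eq:c}, this has probability at most
\[
\frac K{\vartheta^2}\Big(\sigma^2+\frac{CW^2}\alpha\Big)\le\frac{K\tau^2\sigma^2}{N^2\alpha^2}+\frac{CKd}{N^2\alpha}\le\frac\beta2 .\qedhere
\]
\end{proof}

As an example, let $f=\lambda\Omega+\frac12\norm\cdot^2$ with a convex function $\Omega$. Suppose that $\E\dist(a_0,t\,\partial\Omega(\hat x))^2\le d_\Omega$ for some $t>0$ and $d_\Omega\ge1$. This is the standard estimate for the number of Gaussian measurements that recovery by minimizing $\Omega$ requires. One can take $d_\Omega$ of order $s\log(en/s)$ for the $\ell_1$-norm and $s$-sparse vectors, and of order $r(n_1+n_2)$ for the nuclear norm and $n_1\times n_2$ matrices of rank $r$~\cite{CRPW12,ALMT14,OH16}. For $\hat x\ne0$, $\lambda=t\norm{\hat x}/\sqrt{d_\Omega}$ and $\tau=t/\lambda$ we have $d\le5d_\Omega$. The short schedule with equality in~\eqref{eq:alphagauss} then gives
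\[
\norm{\bar x-\hat x}^2\le C_\beta\bigg(\frac{\sigma^2d_\Omega}K+\norm{\hat x}^2\Big(\frac{d_\Omega}K\Big)^2\bigg).
\]
Each measurement is used once, and the method stores only $\mathcal O(n)$ numbers.

\section{Conclusion}\label{sec:concl}
Under independent noise, the Bregman-Kaczmarz method with halving phases inherits every bound on the Tikhonov risk~\eqref{eq:risk}, for every strongly convex regularizer. The main reason is Lemma~\ref{lem:cone}: the iteration keeps the excess penalty small, so its residuals correlate only with the part of the noise that Tikhonov regularization also fails to remove. For sparse and other structured solutions, the ambient dimension is therefore replaced by the complexity of the solution.

The results have some limitations. The number of steps is fixed in advance, $\alpha$ has to be chosen as for Tikhonov regularization, and the absolute constants in our proofs are large. The benchmark is the sum~\eqref{eq:Phi}, not each of its two terms separately. We do not know the exact logarithmic loss for the last residual, nor whether the stepsize restriction in Theorem~\ref{thm:main} can be relaxed to an absolute constant for all matrices.

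\end{document}
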